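\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtcolorbox{resultbox}{colback=blue!4,colframe=blue!50!black,breakable,enhanced}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sn}{\mathcal S^{(n)}}
\newcommand{\Fn}{\mathcal F^{(n)}}
\newcommand{\rn}{\rho^{\otimes n}}
\newcommand{\sfull}{\sigma_{\mathrm{full}}}
\newcommand{\EE}{\mathbb E}

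\title{A short proof of the Wasserstein-robust\\ generalised quantum Stein's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalised quantum Stein's lemma gives the optimal error exponent for testing an i.i.d.\ state against a set of alternatives. Girardi, Lee, Hayashi and Lami proved that the exponent is unchanged when the null hypothesis is only asymptotically i.i.d.\ in normalised quantum Wasserstein distance. Their theorem concerns finite-dimensional systems, with alternative sets that are closed, convex, and stable both under tensor products and under replacing a site by a fixed full-rank state. We give a short, self-contained proof under the same assumptions. After weak local noise, the logarithm of any state is a Lipschitz observable, and Lipschitz observables concentrate on all states that are Wasserstein-close to an i.i.d.\ one. Achievability and the strong converse then follow from the usual argument with two typical projectors. The proof does not use the i.i.d.\ lemma or any entropy continuity bound, and it gives an explicit estimate at finite blocklength.
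\end{abstract}

\tableofcontents

\section{Introduction}

In asymmetric quantum hypothesis testing, one decides between a null and an alternative hypothesis on $n$ systems. The type I error must stay below a threshold $\e\in(0,1)$, and the type II error is to be minimised. For independent and identically distributed (i.i.d.) hypotheses $\rn$ and $\sigma^{\otimes n}$, the best type II exponent is the relative entropy $D(\rho\|\sigma)$~\cite{HP,ON}.

The generalised quantum Stein's lemma (GQSL) lets the alternative range over a suitable set $\Sn$ of correlated states, and the exponent becomes the regularised relative entropy $D^\infty(\rho\|\mathcal S)$. The statement is due to Brand\~ao and Plenio~\cite{BP}. Their argument had a gap~\cite{gap}, and the first complete proofs were given by Hayashi and Yamasaki~\cite{HY} and by Lami~\cite{Lami}.

The i.i.d.\ assumption on the null hypothesis has since been relaxed, first to a bounded number of defects~\cite{Lami} and then to a sublinear number~\cite{MSR}. Girardi, Lee, Hayashi and Lami~\cite{GLHL} covered every source at Wasserstein distance $o(n)$ from $\rn$, for alternatives satisfying Assumption~\ref{ass} below. Their proof takes more than twenty pages. It develops an information-spectrum theory for such sources and then adapts the Hayashi--Yamasaki argument. This leads to the following question.
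\begin{center}
\textit{Can the robust GQSL be proved by typical projectors alone,\\ as the ordinary quantum Stein's lemma can?}
\end{center}

We show that it can. The obstacle is that, for a correlated alternative $\sigma_n$, the observable $\log\sigma_n$ need not concentrate. To remove it, we replace each site by a full-rank state, independently with a small probability $p$. This channel $\Delta$ preserves $\Sn$, and it makes $\log\Delta(\gamma)$ a Lipschitz observable for \emph{every} state $\gamma$. A second-moment estimate shows that all these observables concentrate on all states close to $\rn$. Taking $\gamma=\sigma_n$ and $\gamma=\rn$ gives a good test. Taking $\gamma=\sigma_n$ and $\gamma$ equal to the actual null state gives the converse.

Section~\ref{sec:main} states the theorem and a finite-blocklength version of it, Section~\ref{sec:app} records two consequences, and Section~\ref{sec:proof} contains the proof.

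\subsection{Preliminary notation}

Throughout, $\HH\cong\mathbb C^d$ with $d<\infty$, and logarithms are natural. The tensor factors of $\HH^{\otimes n}$ are called \emph{sites}, and $\Tr_i$ is the partial trace over site $i$. An operator is \emph{trivial on site $i$} if it has the form $\id_i\otimes Y$. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms. For self-adjoint $X$, the spectral projector of the interval $[-t,t]$ is $\{|X|\le t\}$.

The relative entropy is $D(\alpha\|\sigma)\coloneqq\Tr[\alpha(\log\alpha-\log\sigma)]$, with value $+\infty$ unless the support of $\sigma$ contains that of $\alpha$. Beyond elementary linear algebra, we use four textbook facts.
\begin{itemize}
\item The logarithm is operator monotone: $0<X\le Y$ implies $\log X\le\log Y$~\cite{Bhatia}.
\item The relative entropy of two states is nonnegative.
\item A real bilinear function $f$ on a product of two nonempty compact convex sets in finite dimension satisfies $\min_x\max_y f(x,y)=\max_y\min_x f(x,y)$ (minimax theorem~\cite{Sion}).
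\item If $0\le a_{n+m}\le a_n+a_m<\infty$ for all $n,m$, then $a_n/n$ converges to its infimum (Fekete's lemma).
\end{itemize}

\subsection{Generalised quantum Stein's lemma: the setting}

A \emph{test} is an operator $0\le E\le\id$. For states $\alpha,\sigma$ and $\e\in(0,1)$, let
\begin{equation}
D_H^\e(\alpha\|\sigma)\coloneqq-\log\min\big\{\Tr[E\sigma]:\ 0\le E\le\id,\ \Tr[(\id-E)\alpha]\le\e\big\}.
\end{equation}
When an argument of $D_H^\e$ or $D$ is a set of states, we take the infimum over that set. For a sequence $\mathcal S=(\Sn)_{n\ge1}$ of sets of states on $\HH^{\otimes n}$, put
\begin{equation}\label{eq:reg}
D^\infty(\rho\|\mathcal S)\coloneqq\lim_{n\to\infty}\frac1nD(\rn\|\Sn).
\end{equation}
If $\mathcal S$ is closed under tensor products and $\mathcal S^{(1)}$ contains a full-rank state, then $D(\rn\|\Sn)$ is finite and subadditive. By Fekete's lemma, the limit then exists and equals the infimum over $n$.

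\subsection{The Wasserstein distance and Lipschitz observables}

Both notions below come from De Palma, Marvian, Trevisan and Lloyd~\cite{DMTL}.

\begin{Def}\label{def:W1}
For states $\alpha,\beta$ on $\HH^{\otimes n}$, the distance $\|\alpha-\beta\|_{W_1}$ is the least value of $\sum_ic_i$ over all decompositions
\begin{equation}\label{eq:decomp}
\alpha-\beta=\sum_{i=1}^nc_i(\mu_i-\nu_i),
\end{equation}
where $c_i\ge0$ and $\mu_i,\nu_i$ are states with $\Tr_i\mu_i=\Tr_i\nu_i$.

A self-adjoint operator $H$ is \emph{$\ell$-Lipschitz} if, for each site $i$, there is a self-adjoint $K_i$, trivial on site $i$, with $\|H-K_i\|_\infty\le\ell/2$.
\end{Def}

The triangle inequality follows by adding two decompositions and merging the terms with the same $i$. Moreover, $\Tr[K_i(\mu_i-\nu_i)]=0$, so that $|\Tr[H(\mu_i-\nu_i)]|\le\ell$. Summing over~\eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:dual}
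\big|\Tr[H(\alpha-\beta)]\big|\le\ell\,\|\alpha-\beta\|_{W_1}\qquad\text{for every $\ell$-Lipschitz $H$.}
\end{equation}

\subsection{Almost i.i.d.\ sources}

\begin{Def}[\cite{GDL,GLHL}]
Let $\rho$ be a state on $\HH$. A sequence $(\Fn)_n$ of nonempty sets of states on $\HH^{\otimes n}$ is \emph{Wasserstein equiconvergent along $\rho$} if
\begin{equation}\label{eq:wn}
w_n\coloneqq\sup_{\rho_n\in\Fn}\frac1n\|\rho_n-\rn\|_{W_1}\longrightarrow0.
\end{equation}
If this holds with $\Fn=\{\rho_n\}$, then $(\rho_n)_n$ is a \emph{Wasserstein almost i.i.d.\ source along $\rho$}.
\end{Def}

\subsection{Comparison with previous works}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{4.3cm}>{\raggedright\arraybackslash}p{3cm}>{\raggedright\arraybackslash}p{8cm}@{}}
\toprule
\textbf{Work}&\textbf{Null hypothesis}&\textbf{Main ingredients}\\
\midrule
Hayashi--Yamasaki~\cite{HY}&i.i.d.&Block strong converse, rounding and pinching, iterated improvement of the alternative\\ \addlinespace
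Gao~\cite{Gao}&i.i.d.&Integral formula for $D$, modular testing bound, mixing with a block alternative\\ \addlinespace
Mazzola--Sutter--Renner~\cite{MSR}&$o(n)$ defects&Exponential de Finetti theorem, $W_1$ continuity of $D(\,\cdot\,\|\Sn)$\\ \addlinespace
Girardi--Lee--Hayashi--Lami~\cite{GLHL}&$W_1$&Blowing-up, information spectrum, block strong converse, rounding and pinching, gap contraction, $W_1$ continuity of $D(\,\cdot\,\|\Sn)$\\ \addlinespace
This work&$W_1$&Local noise, Chebyshev's inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of some proofs of the GQSL. The assumptions on the alternative hypothesis vary among the first four rows. The last two rows use the same ones.}
\label{tab}
\end{table}

The asymptotic statement that we prove is due to Girardi, Lee, Hayashi and Lami~\cite[Theorem~11]{GLHL}. Our contributions are the proof and the finite-blocklength bound that it yields.

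Table~\ref{tab} compares the methods. In~\cite{GLHL}, blowing-up of subspaces gives an equipartition property for $\rho_n$. This is extended to pinched states and turned into a strong converse for block-product alternatives (Propositions~24--26 there). Achievability is then proved by contradiction, using a gap contraction lemma and the continuity bound of~\cite[Proposition~3.1]{MSR}, which itself rests on the entropy continuity theorem of~\cite{DT}. We need none of these results. Our argument works at one fixed $n$, and both directions follow directly from Proposition~\ref{prop:typ}.

Two further proofs of the GQSL appeared after~\cite{GLHL}. Gao~\cite{Gao} gave a short proof for an i.i.d.\ null hypothesis on arbitrary von Neumann algebras. Schmitt and Sutter~\cite[Section~4.5]{SS} obtained a version that goes beyond i.i.d.\ null hypotheses, from variational tools that they developed for channel R\'enyi divergences. Our proof uses neither approach. We recover the i.i.d.\ case only under replacer stability, which~\cite{HY,Gao} do not require. For Wasserstein sources that assumption cannot simply be dropped (Remark~\ref{rem:rep}).

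Several of our ingredients are known, although we prove each of them below.
\begin{itemize}
\item Mazzola, Sutter and Renner showed, in the proof of~\cite[Proposition~3.1]{MSR}, that local noise makes the logarithm of a state Lipschitz at a small cost in relative entropy. Parts (a) and (c) of Lemma~\ref{lem:noise} are their argument, up to constants. This is the closest precursor of our method. They use the Lipschitz bound to control the \emph{mean} of the logarithm, while we use it to control the \emph{fluctuations}. Noise that preserves the alternative set is also the idea behind Lami's blurring~\cite{Lami}.
\item The variance bound for product states, which is Step~1 of Lemma~\ref{lem:moment}, is the quantum Poincar\'e inequality; see~\cite{DR} and~\cite[Proposition~8.2]{DT}. Classically, Lipschitz bounds on the logarithm of a noisy distribution were used for concentration by Polyanskiy and Verd\'u~\cite{PV}, and for Wasserstein continuity by Polyanskiy and Wu~\cite{PW}.
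\item The use of two typical projectors follows the proof of the ordinary quantum Stein's lemma by Bjelakovi\'c and Siegmund-Schultze~\cite{BS}.
\end{itemize}

\section{The Wasserstein-robust generalised quantum Stein's lemma}\label{sec:main}

Given a state $\sfull$ on $\HH$, let $\mathcal R_i(X)\coloneqq(\sfull)_i\otimes\Tr_iX$ be the channel that resets site $i$ to $\sfull$. The following hypotheses are those of~\cite[Assumption~9]{GLHL}.

\begin{resultbox}
\begin{assumption}\label{ass}
The sets $\Sn$ of states on $\HH^{\otimes n}$ have these properties.
\begin{enumerate}[label=(A\arabic*)]
\item Every $\Sn$ is closed and convex.
\item $\sigma_n\otimes\sigma_m'\in\mathcal S^{(n+m)}$ whenever $\sigma_n\in\Sn$ and $\sigma_m'\in\mathcal S^{(m)}$.
\item For some full-rank $\sfull\in\mathcal S^{(1)}$, one has $\mathcal R_i(\Sn)\subseteq\Sn$ for all $n$ and all $i\le n$.
\end{enumerate}
\end{assumption}
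\end{resultbox}

\begin{resultbox}
\begin{thm}[GQSL for $W_1$ almost i.i.d.\ sources~\cite{GLHL}]\label{thm:main}
Let $\mathcal S$ satisfy Assumption~\ref{ass}, let $\rho$ be a state on $\HH$, and let $\e\in(0,1)$.
\begin{enumerate}
\item If $(\Fn)_n$ is Wasserstein equiconvergent along $\rho$, then
\begin{equation}
\lim_{n\to\infty}\frac1nD_H^\e(\Fn\|\Sn)=D^\infty(\rho\|\mathcal S).
\end{equation}
Moreover, there are tests $E_n$, with type I error at most $\e$ on every state of $\Fn$, such that $-\frac1n\log\max_{\sigma\in\Sn}\Tr[E_n\sigma]\to D^\infty(\rho\|\mathcal S)$.
\item If $(\rho_n)_n$ is a Wasserstein almost i.i.d.\ source along $\rho$, then
\begin{equation}
\lim_{n\to\infty}\frac1nD_H^\e(\rho_n\|\Sn)=D^\infty(\rho\|\mathcal S).
\end{equation}
\end{enumerate}
\end{thm}
\end{resultbox}

In~\cite{GLHL} the sets $\Fn$ are taken to be compact and convex, which we will not need. We deduce Theorem~\ref{thm:main} from a statement about a single blocklength, in which (A2) plays no role.

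\begin{resultbox}
\begin{thm}[Finite-blocklength version]\label{thm:finite}
Let $n\ge2$, $p\in[\frac1n,\frac12]$ and $\e\in(0,1)$. Let $\rho$ and $\sfull$ be states on $\HH$, where $\sfull$ has smallest eigenvalue $\lambda>0$, and set
\begin{equation}\label{eq:xi}
\xi_\e(p)\coloneqq45\sqrt{\frac{p}{\min\{\e,1-\e\}}}\;\log\frac d{p\lambda}.
\end{equation}
Let $\Sn$ be a nonempty closed convex set of states on $\HH^{\otimes n}$ with $\mathcal R_i(\Sn)\subseteq\Sn$ for all $i$. Let $\Fn$ be a nonempty set of states with $\|\rho_n-\rn\|_{W_1}\le np$ for all $\rho_n\in\Fn$. Then there is a test $E$, with type I error at most $\e$ on every state of $\Fn$, such that
\begin{equation}\label{eq:finite}
\begin{aligned}
D(\rn\|\Sn)-n\xi_\e(p)&\le-\log\max_{\sigma\in\Sn}\Tr[E\sigma]\\
&\le D_H^\e(\Fn\|\Sn)\le D(\rn\|\Sn)+n\xi_\e(p).
\end{aligned}
\end{equation}
\end{thm}
\end{resultbox}

Both theorems are proved in Section~\ref{sec:proof}.

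\begin{rem}\label{rem:rep}
Theorem~\ref{thm:main} fails if (A3) is weakened to the existence of a full-rank state in $\mathcal S^{(1)}$. Take $d=2$, $\rho=|0\rangle\langle0|$ and $\Sn=\{\sigma:\Tr[\rn\sigma]\le2^{-n}\}$. These sets satisfy (A1) and (A2), and they contain the maximally mixed states. Concavity of the logarithm gives $D(\rn\|\sigma)\ge-\log\Tr[\rn\sigma]$, so $D^\infty(\rho\|\mathcal S)=\log2$. However, $\rho_n=|1\rangle\langle1|\otimes\rho^{\otimes(n-1)}$ is within $W_1$ distance $1$ of $\rn$ and belongs to $\Sn$, so its exponent is $0$.
\end{rem}

\section{Applications}\label{sec:app}

The explicit bound has two immediate consequences. Neither is used in Section~\ref{sec:proof}.

\subsection{I.i.d.\ null hypothesis at finite blocklength}

\begin{cor}
Under Assumption~\ref{ass}, let $\lambda$ be the smallest eigenvalue of $\sfull$. For every state $\rho$, every $n\ge2$ and every $\e\in(0,1)$,
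\begin{equation}
\big|D_H^\e(\rn\|\Sn)-D(\rn\|\Sn)\big|\le45\sqrt{\frac n{\min\{\e,1-\e\}}}\;\log\frac{nd}\lambda.
\end{equation}
\end{cor}
\begin{proof}
Take $\Fn=\{\rn\}$ and $p=1/n$ in Theorem~\ref{thm:finite}.
\end{proof}

Since the limit in~\eqref{eq:reg} is an infimum, this gives $D_H^\e(\rn\|\Sn)\ge nD^\infty(\rho\|\mathcal S)-O(\sqrt n\log n)$ for fixed $\e$. It says nothing about the speed of convergence in~\eqref{eq:reg}. For a study of sample complexity in this setting by means of blurring, see~\cite{GL}.

\subsection{Null hypothesis with a constant noise level}

\begin{cor}
Under Assumption~\ref{ass}, fix $\e\in(0,1)$ and $p\in(0,\frac12]$. Let $\Fn$ be nonempty sets of states within $W_1$ distance $np$ of $\rn$. Then
\begin{equation}
\limsup_{n\to\infty}\Big|\frac1nD_H^\e(\Fn\|\Sn)-D^\infty(\rho\|\mathcal S)\Big|\le\xi_\e(p).
\end{equation}
\end{cor}
\begin{proof}
Theorem~\ref{thm:finite} applies once $n\ge1/p$. Divide~\eqref{eq:finite} by $n$ and use~\eqref{eq:reg}.
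\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:finite}}\label{sec:proof}

Until the last proof of this section, we work under the hypotheses of Theorem~\ref{thm:finite}. Set
\begin{equation}\label{eq:par}
L\coloneqq\log\frac d{p\lambda},\qquad\eta\coloneqq\frac13\sqrt{\min\{\e,1-\e\}},\qquad t\coloneqq\frac{3n\sqrt p\,L}\eta,
\end{equation}
so that $5t=n\xi_\e(p)$. Since $L\ge\log2>\frac23$ and $\sqrt p\ge p$, we have $t\ge2np/\eta$. As $\eta<1$ and $np\ge1$, it follows that
\begin{equation}\label{eq:absorb}
2np\le t\qquad\text{and}\qquad\log\frac1{\eta^2}\le\frac2\eta\le t.
\end{equation}

\subsection{Ouverture. Typical projectors for arbitrary states}

Define the noise channel
\begin{equation}\label{eq:Delta}
\Delta\coloneqq\Delta_n\circ\dots\circ\Delta_1,\qquad\Delta_i\coloneqq(1-p)\,\mathrm{Id}+p\,\mathcal R_i.
\end{equation}
The factors commute. Each of them preserves $\Sn$, by convexity and replacer stability, so
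\begin{equation}\label{eq:stable}
\Delta(\Sn)\subseteq\Sn.
\end{equation}
For every state $\gamma$ on $\HH^{\otimes n}$ we have $\Delta(\gamma)\ge p^n\sfull^{\otimes n}>0$. We may therefore define
\begin{equation}
h(\gamma)\coloneqq-\Tr[\rn\log\Delta(\gamma)],\qquad P_\gamma\coloneqq\big\{\,|\log\Delta(\gamma)+h(\gamma)\id|\le t\,\big\}.
\end{equation}
Thus $P_\gamma$ selects the eigenvalues of $\Delta(\gamma)$ between $e^{-h(\gamma)-t}$ and $e^{-h(\gamma)+t}$, which gives
\begin{equation}\label{eq:flat}
P_\gamma\,\Delta(\gamma)\,P_\gamma\le e^{-h(\gamma)+t}\,\id,\qquad P_\gamma\le e^{h(\gamma)+t}\,\Delta(\gamma).
\end{equation}
Also, for any two states $\gamma$ and $\gamma'$,
\begin{equation}\label{eq:hdiff}
h(\gamma)-h(\gamma')=D(\rn\|\Delta(\gamma))-D(\rn\|\Delta(\gamma')).
\end{equation}

The key fact is that each of these projectors is typical for each null state, with or without noise.

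\begin{resultbox}
\begin{prop}[Typicality]\label{prop:typ}
Let $\rho_n\in\Fn$ and $\alpha\in\{\rho_n,\Delta(\rho_n)\}$. For every state $\gamma$ on $\HH^{\otimes n}$,
\begin{equation}
\big\|(\id-P_\gamma)\sqrt\alpha\big\|_2^2=\Tr[\alpha(\id-P_\gamma)]\le\eta^2.
\end{equation}
\end{prop}
\end{resultbox}

We prove it by combining two lemmas.

\begin{lemma}[Effect of the noise, cf.~\cite{MSR}]\label{lem:noise}
For every state $\gamma$ on $\HH^{\otimes n}$:
\begin{enumerate}[(a)]
\item $\gamma\le e^{2np}\Delta(\gamma)$, and $D(\rn\|\Delta(\gamma))\le D(\rn\|\gamma)+2np$;
\item $\|\Delta(\gamma)-\gamma\|_{W_1}\le np$;
\item $\log\Delta(\gamma)$ is $L$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expanding~\eqref{eq:Delta} gives $\Delta(\gamma)\ge(1-p)^n\gamma$, and $1-p\ge e^{-2p}$ because $p\le\frac12$. For the second claim, take logarithms in $\gamma+\delta\id\le e^{2np}(\Delta(\gamma)+\delta\id)$, take the expectation in $\rn$, and let $\delta\downarrow0$.

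(b) Put $\gamma_0\coloneqq\gamma$ and $\gamma_i\coloneqq\Delta_i(\gamma_{i-1})$. Then $\Delta(\gamma)-\gamma=\sum_ip\,(\mathcal R_i(\gamma_{i-1})-\gamma_{i-1})$, which has the form~\eqref{eq:decomp} with $c_i=p$.

(c) Fix a site $i$ and let $M\coloneqq\id_i\otimes\Tr_i\Delta(\gamma)>0$. We claim that
\begin{equation}\label{eq:sandwich}
p\lambda\,M\le\Delta(\gamma)\le d\,M.
\end{equation}
Write $\Delta(\gamma)=\Delta_i(\zeta)$, where $\zeta$ is $\gamma$ with noise applied to the other sites. Then $\Tr_i\zeta=\Tr_i\Delta(\gamma)$, so $\Delta(\gamma)\ge p\,\mathcal R_i(\zeta)\ge p\lambda M$. Next, the average of $U\Delta(\gamma)U^\dagger$ over the $d^2$ Weyl (generalised Pauli) unitaries $U$ on site $i$ equals $M/d$. Keeping only the term $U=\id$ gives $\Delta(\gamma)/d^2\le M/d$. This proves~\eqref{eq:sandwich}.

By operator monotonicity,
\[
\log(p\lambda)\,\id\le\log\Delta(\gamma)-\log M\le(\log d)\,\id.
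\]
The interval $[\log(p\lambda),\log d]$ has length $L$, and $\log M$ is trivial on site $i$. Hence $K_i\coloneqq\log M+\frac12\log(p\lambda d)\,\id$ is as required in Definition~\ref{def:W1}.
\end{proof}

\begin{lemma}[Second moment of a Lipschitz observable]\label{lem:moment}
Let $H$ be $\ell$-Lipschitz with $\Tr[\rn H]=0$. For every state $\alpha$ on $\HH^{\otimes n}$,
\begin{equation}
\Tr[\alpha H^2]\le n\ell^2\big(1+3\|\alpha-\rn\|_{W_1}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the i.i.d.\ state.} Let $\EE_i(X)\coloneqq\id_i\otimes\Tr_i[\rho^{(i)}X]$, where $\rho^{(i)}$ is $\rho$ acting on site $i$. These maps are commuting idempotents that preserve expectations in $\rn$. They are unital and completely positive, hence contractions for $\|\cdot\|_\infty$. If $Y$ is trivial on site $i$, then $\EE_i(XY)=\EE_i(X)Y$. In particular, $\EE_i$ fixes the operator $K_i$ of Definition~\ref{def:W1}, so
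\[
\|H-\EE_i(H)\|_\infty=\|(H-K_i)-\EE_i(H-K_i)\|_\infty\le\ell.
\]
Consider the self-adjoint operators $X_i\coloneqq\EE_1\cdots\EE_{i-1}(H-\EE_i(H))$. They satisfy $\|X_i\|_\infty\le\ell$, and their sum telescopes to $H-\Tr[\rn H]\id=H$. For $i<j$, the operator $X_j$ is trivial on site $i$, while $\EE_i(X_i)=0$. Therefore $\Tr[\rn X_iX_j]=\Tr[\rn\,\EE_i(X_i)X_j]=0$, and the complex conjugate $\Tr[\rn X_jX_i]$ vanishes too. We conclude that
\begin{equation}\label{eq:poincare}
\Tr[\rn H^2]=\sum_{i=1}^n\Tr[\rn X_i^2]\le n\ell^2,\qquad\|H\|_\infty\le n\ell.
\end{equation}

\emph{Step 2: an arbitrary state.} The operator $K_i^2$ is trivial on site $i$, and $\|K_i\|_\infty\le n\ell+\ell/2$. Hence
\[
\|H^2-K_i^2\|_\infty=\|H(H-K_i)+(H-K_i)K_i\|_\infty\le\frac\ell2\Big(2n\ell+\frac\ell2\Big)\le\frac{3n\ell^2}2.
\]
So $H^2$ is $3n\ell^2$-Lipschitz. The claim follows from~\eqref{eq:dual}, applied to $H^2$, and~\eqref{eq:poincare}.
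\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typ}]
By Lemma~\ref{lem:noise}(b) and the triangle inequality, $\|\alpha-\rn\|_{W_1}\le2np$. The observable $H\coloneqq\log\Delta(\gamma)+h(\gamma)\id$ has mean zero in $\rn$, and it is $L$-Lipschitz by Lemma~\ref{lem:noise}(c). Since $\id-P_\gamma\le H^2/t^2$ and $np\ge1$, Lemma~\ref{lem:moment} gives
\[
\Tr[\alpha(\id-P_\gamma)]\le\frac{nL^2(1+6np)}{t^2}\le\frac{7n^2pL^2}{t^2}=\frac79\,\eta^2.\qedhere
\]
\end{proof}

\subsection{First act. One alternative at a time}

\subsubsection{Converse}

\begin{resultbox}
\begin{prop}[Strong converse]\label{prop:conv}
Every $\rho_n\in\Fn$ satisfies
\begin{equation}
D_H^\e(\rho_n\|\Sn)\le D(\rn\|\Sn)+5t.
\end{equation}
\end{prop}
\end{resultbox}

\begin{proof}
Take $\sigma\in\Sn$ with $D(\rn\|\sigma)<\infty$. Such states exist, since resetting every site shows that $\sfull^{\otimes n}\in\Sn$. Put $P\coloneqq P_{\rho_n}$ and $Q\coloneqq P_\sigma$. Lemma~\ref{lem:noise}(a) and the two inequalities in~\eqref{eq:flat} give, in turn,
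\[
QP\rho_nPQ\le e^{2np}\,QP\Delta(\rho_n)PQ\le e^{2np+t-h(\rho_n)}\,Q\le e^{2np+2t+h(\sigma)-h(\rho_n)}\,\Delta(\sigma).
\]
By~\eqref{eq:hdiff}, nonnegativity of the relative entropy and Lemma~\ref{lem:noise}(a), we have $h(\sigma)-h(\rho_n)\le D(\rn\|\sigma)+2np$. With~\eqref{eq:absorb}, this yields
\begin{equation}\label{eq:dom}
QP\rho_nPQ\le e^{D(\rn\|\sigma)+4t}\,\Delta(\sigma).
\end{equation}

Let $E$ be any test with $\Tr[E\rho_n]\ge1-\e$, so that $\|\sqrt E\sqrt{\rho_n}\|_2\ge3\eta$. Since $\id-QP=(\id-Q)+Q(\id-P)$, Proposition~\ref{prop:typ} gives $\|(\id-QP)\sqrt{\rho_n}\|_2\le2\eta$. Therefore
\[
\Tr[E\,QP\rho_nPQ]=\big\|\sqrt E\,QP\sqrt{\rho_n}\big\|_2^2\ge(3\eta-2\eta)^2=\eta^2\ge e^{-t},
\]
where the last step is~\eqref{eq:absorb}. By~\eqref{eq:dom}, $\Tr[E\Delta(\sigma)]\ge e^{-D(\rn\|\sigma)-5t}$. As $E$ was arbitrary and $\Delta(\sigma)\in\Sn$, we obtain
\[
D_H^\e(\rho_n\|\Sn)\le D_H^\e(\rho_n\|\Delta(\sigma))\le D(\rn\|\sigma)+5t.
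\]
Taking the infimum over $\sigma$ completes the proof.
\end{proof}

\subsubsection{Achievability}

\begin{resultbox}
\begin{prop}[Achievability]\label{prop:ach}
For every $\sigma\in\Sn$ there is a test $E_\sigma$ such that
\begin{equation}
\sup_{\rho_n\in\Fn}\Tr[(\id-E_\sigma)\rho_n]\le\e,\qquad\Tr[E_\sigma\sigma]\le e^{-D(\rn\|\Sn)+3t}.
\end{equation}
\end{prop}
\end{resultbox}

\begin{proof}
Put $P\coloneqq P_{\rn}$ and $Q\coloneqq P_\sigma$. We apply the noise and then measure $Q$ followed by $P$. That is, we set
\[
E_\sigma\coloneqq\Delta^\dagger(QPQ).
\]
This is a test, because the adjoint map $\Delta^\dagger$ is positive and unital.

Let $\rho_n\in\Fn$ and $\alpha\coloneqq\Delta(\rho_n)$. Since $(\id-P)Q=(\id-P)-(\id-P)(\id-Q)$, Proposition~\ref{prop:typ} gives $\|(\id-P)Q\sqrt\alpha\|_2\le2\eta$. Writing $\id-QPQ=(\id-Q)+Q(\id-P)Q$, we find
\[
\Tr[(\id-E_\sigma)\rho_n]=\Tr[\alpha(\id-Q)]+\big\|(\id-P)Q\sqrt\alpha\big\|_2^2\le5\eta^2\le\e.
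\]

For the type II error, the two inequalities in~\eqref{eq:flat} give
\[
\Tr[E_\sigma\sigma]=\Tr[P\,Q\Delta(\sigma)Q]\le e^{-h(\sigma)+t}\Tr P\le e^{-h(\sigma)+h(\rn)+2t}.
\]
Now $D(\rn\|\Delta(\sigma))\ge D(\rn\|\Sn)$ by~\eqref{eq:stable}, and $D(\rn\|\Delta(\rn))\le2np\le t$ by Lemma~\ref{lem:noise}(a) and~\eqref{eq:absorb}. So~\eqref{eq:hdiff} gives $h(\sigma)-h(\rn)\ge D(\rn\|\Sn)-t$, and the claim follows.
\end{proof}

\subsection{Second act. A universal test and the limit}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\mathcal T$ be the set of tests whose type I error is at most $\e$ on every state of $\Fn$. It is compact and convex, and it contains every $E_\sigma$. By the minimax theorem and Proposition~\ref{prop:ach},
\[
\min_{E\in\mathcal T}\max_{\sigma\in\Sn}\Tr[E\sigma]=\max_{\sigma\in\Sn}\min_{E\in\mathcal T}\Tr[E\sigma]\le e^{-D(\rn\|\Sn)+3t}.
\]
Since $5t=n\xi_\e(p)$, a minimiser $E$ of the left-hand side satisfies the first inequality in~\eqref{eq:finite}. The second holds because $E$ is admissible in the definition of $D_H^\e(\rho_n\|\sigma)$ for every $\rho_n\in\Fn$ and $\sigma\in\Sn$. The third follows from Proposition~\ref{prop:conv}, as $\Fn$ is nonempty.
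\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (A2) and (A3), each $\Sn$ contains $\sfull^{\otimes n}$ and the limit~\eqref{eq:reg} exists. With $w_n$ as in~\eqref{eq:wn}, put $p_n\coloneqq\max\{w_n,1/n\}$. Then $p_n\to0$, so Theorem~\ref{thm:finite} applies with $p=p_n$ for all large $n$. Let $E_n$ be the test that it provides, and set $E_n\coloneqq\id$ for the finitely many remaining $n$. By~\eqref{eq:xi}, $\xi_\e(p_n)\to0$. After division by $n$, both ends of~\eqref{eq:finite} therefore converge to $D^\infty(\rho\|\mathcal S)$. This proves part~1, and part~2 is the case $\Fn=\{\rho_n\}$.
\end{proof}

\end{document}
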